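# SGD Provably Overcomes an Even Number of Shortcuts in the XOR Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong linear shortcut is known to keep a two-layer ReLU network from learning the Boolean XOR. We ask how far this result extends to $k$ independent shortcuts of equal strength, and find that the answer depends on the parity of $k$. We study online minibatch SGD on both layers, with step size $\eta$, in dimension $d$. For odd $k$, the network predicts the majority vote of the shortcuts until at least iteration $\log^2(d)/\eta$. For even $k\ge2$, it learns XOR and is accurate on every group, including those where all the shortcuts are wrong. From an inverse-polylogarithmic initialization this takes $O(\log\log(d)/\eta)$ iterations. With no shortcut at all, the same algorithm needs $\Omega(\log(d)/\eta)$ iterations just to find the signal. The cause is tied votes, on which growth of the spurious weights drives doubly exponential growth of the signal. For the same reason, the one-shortcut failure disappears if the shortcut is erased from an arbitrarily small constant fraction of the training data.

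## 1 Introduction

Neural networks often prefer a simple feature that usually predicts the label to a harder one that always does. LaBonte and Muthukumar [1] proved this for unmodified SGD on a two-layer ReLU network. Their label is the XOR of two Boolean coordinates, and a third coordinate agrees with it with probability $1-\lambda$. When $\lambda\ll1/\log d$, the network still predicts the third coordinate after about $\log(d)/\eta$ steps, which is the time needed to learn XOR alone [2].

Real data contain many shortcuts, and [1] leaves that case open. One might expect further shortcuts to suppress the signal further, since they leave less loss for it to explain. We show that this expectation fails already for two shortcuts.

> Our **main contributions** are as follows.
>
> - With any positive even number of shortcuts of constant strength, SGD reaches any prescribed margin on every group. It can do so in exponentially fewer steps, in units of $1/\eta$, than it needs without shortcuts.
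> - With any odd number, shortcut reliance persists. For $k=1$, this extends the conclusion of [1] to constant $\lambda$ and a longer horizon, at polylogarithmic width.
> - The one-shortcut failure is unstable. Arbitrarily close in total variation are training distributions on which minority accuracy tends to $1$ instead of $0$.
> - For even $k$, signal suppression fails even in the regime $\lambda\ll1/\log d$ of [1].

**Novelty of techniques.** We take from [1, 2] the first-order approximation of the loss, the symmetrization that controls its error, and the balancedness of the layers. Three further steps are needed. First, we synchronize all neurons using a local limit theorem below the Berry–Esseen scale. Second, a single-crossing argument shows that the neurons always rotate toward the signal. Third, the neurons must cross discontinuities of the gradient at which errors are amplified, and we control these crossings with a nearly monotone ratio.

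**Notation.** Asymptotics are as $d\to\infty$, and $\Lambda:=\log d$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $d$. We write $\sigma$ for the ReLU, with $\sigma'(0)=0$, $\psi$ for the sigmoid, and $\varphi$ for the standard Gaussian density.

### 1.1 Related Work

**Spurious correlations.** Li et al. [3] document multiple competing shortcuts in vision. Masking inputs is an established remedy [4], and Oh and Yun [5] prove benefits of Cutout in a patch model. In our erasure model the masked fraction can be arbitrarily small, and the unmasked examples are what accelerate learning.

**Feature learning theory without spurious correlations.** Glasgow [2] shows that SGD learns XOR in $O(\log(d)/\eta)$ steps. Small initialization aligns neurons with a few directions [6], which can lead to spurious stationary points [7]. Li et al. [8] analyze two neurons that align and later split, with an escape bound logarithmic in $d$. Easy terms of a target can also help to learn harder terms that share their coordinates [9]. Our shortcuts share no coordinate with the signal and give it no first-order gradient.

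**Spurious feature learning.** The closest work is [1]. Earlier analyses treat layer-wise training [10] or early-time dynamics [11]. Fazla and Hashemi [12] allow several spurious attributes, assuming that the network splits additively among them. We know of no earlier result in which the parity of the number of shortcuts decides whether the signal is learned.

## 2 Setting

### 2.1 Data

Let $\mu_1=e_1-e_2$ and $\mu_2=e_1+e_2$. Draw $z$ uniformly from $\{\pm\mu_1,\pm\mu_2\}$ and set $y=-z_1z_2$. Independently draw *votes* $\omega\in\{-1,0,1\}^k$ and noise $\xi\sim\mathrm{Unif}\{\pm1\}^{d-k-2}$. The input is
$$x=z+y\zeta,\qquad \zeta=(0,0,\omega,\xi).$$
We consider two laws for the votes.

- **Voting model $\mathsf V(k,\lambda)$.** The $\omega_i\in\{\pm1\}$ are independent, and each equals $-1$ with probability $\lambda\in(0,\frac13]$. The case $k=0$ is the model of [2], and $k=1$ is that of [1].
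- **Erasure model $\mathsf E(q,\lambda)$.** Take $\mathsf V(1,\lambda)$ with $\lambda\le\frac15$, and independently replace $\omega$ by $0$ with probability $q\in(0,\frac14]$.

A *group* is a possible value of $(z,\omega)$. A statement *holds on a group* if its probability over $\xi$ is at least $1-d^{-C}$, with $C$ as in Assumption 3.1.

Define
$$\mathbf e=k^{-1/2}(e_3+\dots+e_{k+2}),\qquad S=\mathbf e^\top\zeta,\qquad q=\mathbb P(S=0),\qquad \beta=\tfrac12\mathbb ES,$$
with $\mathbf e=0$ if $k=0$. The *tied models* are $\mathsf E(q,\lambda)$ and $\mathsf V(k,\lambda)$ with even $k\ge2$.

### 2.2 Model and Training

The network and algorithm are those of [1]. We have $f(x)=\frac1p\sum_ja_j\sigma(w_j^\top x)$. At initialization, independently, each $w_j$ is uniform on the sphere of radius $\theta$ and each $a_j$ is uniform on $\{\pm\theta\}$. The loss is $-2\log\psi(yf(x))$. With $g(x)=2\psi(-yf(x))$ and a fresh minibatch of size $m$, each neuron is updated by
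$$w^+=w+\eta a\hat D,\qquad a^+=a+\eta w^\top\hat D,\qquad \hat D=\frac1m\sum_{x\in\text{batch}}g(x)\,y\,\sigma'(w^\top x)\,x.$$
We write $D$ for the expectation of $\hat D$ over the minibatch.

### 2.3 Feature Learning Analysis

Let $\mathcal Q$ be the group of order four generated by $\mathrm{diag}(-1,-1,1,\dots,1)$ and $\mathrm{diag}(1,-1,-1,\dots,-1)$. Each $Q\in\mathcal Q$ preserves the law of $x$ and the value of $\zeta$, and multiplies the label by a sign $\chi(Q)$.

Almost surely, neuron $j$ has a unique $Q_j$ with $\chi(Q_j)a_j>0$ and $\mu_1^\top Q_jw_j>0$ at initialization. The *normalized neuron* $(\chi(Q_j)a_j,Q_jw_j)$ follows the same update, with the data transformed by $Q_j$ and $g$ replaced by $g\circ Q_j$. Our estimates on $g$ are unaffected by this replacement, so we take neurons to be normalized. Their signal, opposing, spurious and residual components are
$$U=\mu_1^\top w,\qquad U'=\mu_2^\top w,\qquad v=\mathbf e^\top w,\qquad r=w-\tfrac12U\mu_1-v\mathbf e.$$

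## 3 Main Result

**Assumption 3.1.** For a constant $C$ that is large enough in terms of $k$,
$$d^{-C}\le\eta\le\Lambda^{-3},\qquad \Lambda^5\le p\le\Lambda^C,\qquad d^{-C}\le\theta\le\Lambda^{-5C},\qquad m\ge d\Lambda^6\theta^{-2}.$$

This includes the hyperparameter scalings of [1] at polylogarithmic width.

**Theorem 3.2.** *Fix a data model with parameters independent of $d$. Under Assumption 3.1, the following hold with probability $1-O(1/\log d)$.*

*(a) In a tied model, for every constant $\gamma>0$ there is a deterministic $T\lesssim\log(1/\theta)/\eta$ such that $yf^{(T)}(x)\ge\gamma$ holds on every group.*

*(b) In $\mathsf V(k,\lambda)$ with $k$ odd, there is $T\asymp\log\log(d)/\eta$ such that, for each $T\le t\le\log^2(d)/\eta$,*
$$\operatorname{sgn}f^{(t)}(x)=\operatorname{sgn}(x_3+\dots+x_{k+2})$$
*holds on every group. In particular, the worst-group accuracy is at most $d^{-C}$.*

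*(c) If $k=0$, every neuron has $\|w_{1:2}\|\le d^{-1/4}\|w\|$ at all iterations $t\le\log(d)/(2\eta)$.*

The next theorem allows the shortcuts to be as strong as in [1].

**Theorem 3.3.** *Fix an even $k\ge2$, and let $\lambda\in[\log^{-2}d,\frac13]$ depend on $d$. Under Assumption 3.1 in $\mathsf V(k,\lambda)$, there is $T\asymp\log\log(d)/\eta$ such that, with probability $1-O(1/\log d)$, $yf^{(T)}(x)>0$ holds on every group with $S=0$.*

**Remark 3.4.** For $\theta=\Lambda^{-5C}$, part (a) of Theorem 3.2 takes $O(\log\log(d)/\eta)$ steps, and part (c) applies with identical hyperparameters. The groups of $\mathsf E(q,\lambda)$ with $\omega=\pm1$ make up the majority and minority sets of [1]. Thus any fixed erasure rate $q\in(0,\frac14]$ raises the minority accuracy from at most $d^{-C}$ to at least $1-d^{-C}$.

**Remark 3.5.** No function of the shortcuts alone satisfies Theorem 3.3, because $(y,\omega)$ and $(-y,-\omega)$ produce the same shortcut coordinates.

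In a tied model, training has three phases.

- **Phase Ia** lasts $\Theta(\log\log(d)/\eta)$ steps. The spurious component grows exponentially and the signal doubly exponentially.
- **Phase Ib** lasts about $\Lambda^{-1/3}/\eta$ steps. The signal overtakes the noise, and the groups with tied votes become correctly classified.
- **Phase II** lasts $O(\log(1/\theta)/\eta)$ steps. The neurons rotate toward the signal until all groups are correctly classified.

## 4 Proof Sketch

### 4.1 Phase I Proof Sketch

**Why parity matters.** Initially $a\approx\theta\cosh(\beta\eta t)$ and $v\approx\theta\sinh(\beta\eta t)$, while the noise weights keep norm about $\theta$. The signal gradient comes from examples near the ReLU threshold, which gives
$$U^+-U\approx\eta\,\frac a\theta\,\mathbb E\big[\varphi(vS/\theta)\big]\,U.$$
If $S$ never vanishes, these rates have a bounded sum, and the signal gains only a constant factor. If $S$ has an atom at zero, the rate is at least $\eta q\varphi(0)a/\theta$. The shortcuts inflate $a$ exponentially and cancel on the tied examples, so the *rate* grows exponentially.

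**Why the neurons stay synchronized.** The initial signals differ by polylogarithmic factors. Doubly exponential growth makes up such factors in $o(1/\eta)$ steps, so all normalized neurons finish Phase I at nearly the same point.

### 4.2 Phase II Proof Sketch

**Why the rotation never stalls.** The neurons follow a flow in the plane spanned by $\mu_1$ and $\mathbf e$. Groups with $S$ below a threshold rotate them toward the signal, and groups above it rotate them back. Whenever the rotation slows, the norm grows. This shifts loss weight to the groups with small $S$ and keeps the rotation going.

**Why SGD follows the flow.** The gradient jumps when a positively labeled group crosses the ReLU threshold, and the jump amplifies $r$. If $h$ is the distance past the threshold, we show that $\|r\|^2/h$ is almost nonincreasing. Hence $h$ outgrows $\|r\|$ and the crossing completes.

## 5 Discussion

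In these models, shortcut reliance is decided by whether the learned shortcut leaves a positive fraction of the data at the ReLU threshold. The theorem of [1] extends to odd numbers of shortcuts, but not to even numbers, and it does not survive erasures.

The solution in Theorem 3.2(a) also retains the shortcuts. By Lemma B.2 and the proof in Appendix D, every neuron has $U\asymp v\asymp1$ at iteration $T$. So the disjoint signal and spurious subnetworks observed in [1, 10] need not form.

# Appendix

Throughout, $d$ is large and we work on the event of Lemma E.1. Set $\varepsilon=\Lambda^{-C}$, so that $p\le1/\varepsilon$ and $\theta\le\varepsilon^5$. The notation $\tilde O$ hides powers of $\Lambda$ whose exponents do not depend on $C$. The letter $c$ denotes small positive constants.

By Hoeffding's inequality, conditionally on any group and for any vector $w$,
$$\mathbb P(|w^\top x|>t\|w\|)\lesssim e^{-ct^2}.\tag{1}$$
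Consequently $\|\mathbb E[Yx]\|\lesssim(\mathbb EY^2)^{1/2}$ for any scalar random variable $Y$. Both facts also hold for $\zeta$. In particular $\|\hat D\|\lesssim1$.

## A $L_0$ Analysis

Replacing $g$ by $1$ gives the drift $D^0=\mathbb E[y\sigma'(w^\top x)x]$ of the linearized loss $L_0$. The following computation adapts those of [1, 2].

**Lemma A.1.** *Let $U>0$ and $N=w^\top\zeta$. Then*
$$\mu_1^\top D^0=\tfrac12\mathbb P(-U<N\le U),\qquad \mu_2^\top D^0=-\tfrac12\operatorname{sgn}(U')\,\mathbb P(-|U'|\le N<|U'|),$$
$$D^0_{3:d}=\beta\mathbf e+\tfrac14\mathbb E[H\zeta],\qquad\text{where }|H|\le\mathbf 1\{|N|\le\max(U,|U'|)\}.$$
*If $|U'|<U$, then $H=\mathbf 1\{-U<N<-|U'|\}-\mathbf 1\{|U'|\le N\le U\}$.*

*Proof.* Given $\zeta$, the inputs $\pm\mu_1+\zeta$ and $\pm\mu_2-\zeta$ are equally likely. Their preactivations are $\pm U+N$ and $\pm U'-N$. Summing the four contributions gives the formulas with
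$$H=\mathbf 1\{N>-U\}+\mathbf 1\{N>U\}+\mathbf 1\{N<U'\}+\mathbf 1\{N<-U'\}-2.\qquad\square$$

## B Logistic Loss Analysis

### B.1 Error Analysis

**Lemma B.1.** *Suppose all neurons have $\|w\|=\tilde O(\theta)$. Then $\|\hat D-D^0\|\lesssim\theta$. If all neurons also have $\|w_{1:2}\|\le u$, then*
$$\|(\hat D-D^0)_{1:2}\|\lesssim u+\theta\,\mathbb P(|N|\le2u)+\theta d^{-1/2}.$$

*Proof.* Lemma E.2 gives $|a|\le\|w\|$. By (1), we have $|g-1|\le|f|\le\theta$ outside an event of probability $O(pe^{-c\Lambda^2})$. Together with Lemma E.1(d), this proves the first bound.

For the second, pair $z+y\zeta$ with $-z+y\zeta$. Their values of $g$ differ by $O(u)$, and their gates $\sigma'$ agree unless $|N|\le2u$. When the gates agree, their contributions to $(D-D^0)_{1:2}$ cancel up to $O(u)$. Otherwise we use $|g-1|\le\theta$. The exceptional event and the sampling error contribute $O(\theta d^{-1/2})$. $\square$

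### B.2 The Planar Flow

Fix a tied model. Let $s$ range over the positive values of $S$, and let $s_1$ be the least. We use three properties.

- **(P1)** $q<s_1\mathbb ES$.
- **(P2)** $\mathbb P(S=s)\ge4\,\mathbb P(S=-s)>0$.
- **(P3)** Given $S=\pm s$, the vector $\zeta$ has mean $\pm s\mathbf e$ and covariance at most $(1+s^2/2)I$.

In the voting model, $q\le\frac12<2(1-2\lambda)=s_1\mathbb ES$. The ratio in (P2) is at least $((1-\lambda)/\lambda)^2\ge4$. By exchangeability, the conditional covariance of $\omega$ has norm $\frac{k-s^2}{k-1}\le1+\frac2k\le1+\frac{s^2}2$. In the erasure model, $q\le\frac14<\frac9{20}\le\mathbb ES$, and the other two properties are immediate.

Consider a reference neuron $\bar w=\frac12\bar U\mu_1+\bar v\mathbf e$, with $\bar U=\sqrt2\,\bar a\sin\phi$ and $\bar v=\bar a\cos\phi$, so that $\bar a=\|\bar w\|$. The network $\bar f(x)=\frac{\bar a}4\sum_Q\chi(Q)\sigma(\bar w^\top Qx)$ has margin
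$$y\bar f(x)=\bar\gamma(S)=\frac{\bar a^2}4M,\qquad M=2S\cos\phi+\big(\sqrt2\sin\phi-|S|\cos\phi\big)_+.$$
Put $\bar g=2\psi(-\bar\gamma)$ and $\bar D=\mathbb E[\bar g\,y\,\sigma'(\bar w^\top x)x]$. We call the lines $\bar U=s\bar v$ *walls*.

By symmetry $\bar D$ lies in the plane of $\mu_1$ and $\mathbf e$. Off the walls, the flow $d\bar w/d\tau=\bar a\bar D$ reads
$$\dot{\bar U}=\frac{\bar a}2\,\mathbb E\big[\bar g\,\mathbf 1\{\bar v|S|<\bar U\}\big],\qquad \dot{\bar v}=\frac{\bar a}4\,\mathbb E\big[\bar g\,(2S-|S|\mathbf 1\{\bar v|S|<\bar U\})\big].\tag{2}$$
In polar coordinates it is
$$\Gamma:=\dot{\bar a}/\bar a=\tfrac14\mathbb E[\bar gM],\qquad \Omega:=\dot\phi=\tfrac14\mathbb E[\bar g\,\partial_\phi M].$$

**Lemma B.2.** *Start the flow at $\bar U\asymp\theta\Lambda^{2/3}$ and $\bar v\asymp\theta\Lambda$. Given $\gamma$, let $U_*$ be a large enough constant. The flow continues through the walls until a time $\tau_{\rm end}\lesssim\log(1/\theta)$ at which $\bar U=U_*$. On $[0,\tau_{\rm end}]$:*

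*(i) $\bar a\lesssim1$, $\cos\phi\gtrsim1$, $\int\bar a\,d\tau\lesssim1$, and $\Gamma\ge-O(\bar a^2)$.*

*(ii) $\Omega\gtrsim\bar a^2$, including on both sides of each wall, and $\bar a\gtrsim1$ at each wall.*

*(iii) At $\tau_{\rm end}$, we have $\bar U\ge3\sqrt k\,\bar v$ and $\min_S\bar\gamma(S)\ge\gamma+1$.*

*Proof.* Initially $\Omega=\sqrt2q/4+o(1)$. We work on the maximal interval on which $\bar v>0$, $\Omega>0$ and $\bar U<U_*$. The bounds below show that only the last condition can end it.

*Parts (i) and (iii).* The margin $\bar\gamma$ increases in $S$ with slope between $\bar a\bar v/4$ and $3\bar a\bar v/4$, and $\bar\gamma(0)\ge0$. Hence $\bar g(S)\le2\bar g(0)e^{-\bar a\bar vS/4}$ for $S>0$, while $\bar g(S)\ge\bar g(0)$ for $S<0$. By (2), there is a constant $K$, independent of $U_*$, such that $\dot{\bar v}<0$ whenever $\bar a\bar v\ge K$. Thus $\bar v\le\sqrt K$.

It follows that $\bar a\lesssim1$, $\bar g\asymp1$ and $\dot{\bar U}\asymp\bar a\gtrsim\bar U$. This bounds $\tau_{\rm end}$ and $\int\bar a$. Part (iii) follows from $\bar\gamma\ge\frac{\bar a}4(\bar U-3\sqrt k\,\bar v)$. Since $\bar g=1+O(\bar a^2)$ and $\mathbb EM\ge0$, we also have $\Gamma\ge-O(\bar a^2)$.

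If $\cos\phi$ were below a small enough constant, $\bar a\bar v$ would be small and $\bar g$ would be nearly constant in $S$. Then (P2) would give
$$\dot{\bar v}\ge\tfrac{\bar a}4\mathbb E[\bar g(S_+-3S_-)]\gtrsim\bar a,$$
and so $\bar a\Omega=\dot{\bar U}\cos\phi/\sqrt2-\dot{\bar v}\sin\phi<0$. Hence $\cos\phi\gtrsim1$.

*Part (ii).* Suppose $\Omega$ is below a small constant. From $\sqrt2\,\bar a(\Gamma\sin\phi+\Omega\cos\phi)=\dot{\bar U}\gtrsim\bar a$, we get $\Gamma\gtrsim1$ and $\sin\phi\gtrsim1$.

The derivative $\partial_\phi M$ is positive for $S\le0$. For $0<S<\bar U/\bar v$ it equals $\sqrt2\cos\phi-S\sin\phi$, and for larger $S$ it is negative. So there is a value $S_0\ge0$ such that $\partial_\phi M\ge0$ for $S\le S_0$ and $\partial_\phi M<0$ for $S>S_0$, on the support of $S$.

Let $\Upsilon(t)=t\psi(t)$ and $\Upsilon_0=\Upsilon(\bar\gamma(S_0))$. Since $\bar a\,\partial_{\bar a}\bar g=-2\bar g\,\Upsilon(\bar\gamma)$,
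$$\bar a\,\partial_{\bar a}\Omega=-2\Upsilon_0\Omega+\tfrac12\mathbb E\big[\bar g\,(\Upsilon_0-\Upsilon(\bar\gamma))\,\partial_\phi M\big].$$
The function $\Upsilon$ is negative on $(-\infty,0)$ and increasing on $[0,\infty)$, and $\bar\gamma(S_0)\ge0$. So every term in the expectation is nonnegative.

On bounded ranges, $\Upsilon(t_0)-\Upsilon(t)\gtrsim t_0-t$ whenever $t_0\ge\max(t,0)$. At $S=-\sqrt k$ we have $\bar\gamma(S_0)-\bar\gamma(S)\gtrsim\bar a^2$ and $\partial_\phi M\ge2\sin\phi$, so this term is $\gtrsim\bar a^2$. Therefore
$$\dot\Omega=\Omega\,\partial_\phi\Omega+\Gamma\bar a\,\partial_{\bar a}\Omega\ge c\bar a^2-O(\Omega).$$
For a small enough constant $c'$, the quantity $\Omega-c'\bar a^2$ thus has positive derivative wherever it vanishes. It starts positive, and it jumps upward at each wall. This proves $\Omega\ge c'\bar a^2$.

Just before the first wall, $\Omega=\frac{\sqrt2}4(q-s_1\mathbb ES)\cos\phi+O(\bar a^2)$. By (P1), positivity forces $\bar a\gtrsim1$, and hence $\bar U\gtrsim1$. Since $\bar U$ increases, the same holds at later walls. $\square$

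## C Phase I Induction

The estimates in this appendix are uniform over $\lambda\in[\Lambda^{-2},\frac13]$ in the voting model. In that range, $\beta\asymp1$ for $k\ge1$, and $q\ge\Lambda^{-k}$ for even $k$.

### C.1 Phase Ia

Define
$$\mathrm{ch}_t=\frac{(1+\eta\beta)^t+(1-\eta\beta)^t}2,\qquad \mathrm{sh}_t=\frac{(1+\eta\beta)^t-(1-\eta\beta)^t}2,$$
$$\kappa_t=\mathrm{ch}_t\,\mathbb E\varphi(S\,\mathrm{sh}_t),\qquad G_t=\prod_{i<t}(1+\eta\kappa_i).$$
The phase ends at an iteration $T_a$ defined as follows.

- In a tied model, $T_a$ is the first $t$ with $G_t\ge\varepsilon^3\sqrt d$.
- In the voting model with odd $k$, it is the first $t$ with $\mathrm{ch}_t\ge\Lambda$.
- For $k=0$, it is $\lfloor\Lambda/(2\eta)\rfloor$.

For $k\ge1$, the values $S\ne0$ contribute $O(1/\mathrm{ch}_t)$ to $\kappa_t$. Since $\mathrm{sh}_{t+1}-\mathrm{sh}_t=\eta\beta\,\mathrm{ch}_t$,
$$\sum_{i<t}\eta\kappa_i=\frac{q\varphi(0)}\beta\,\mathrm{sh}_t+O(1).$$
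While $q\,\mathrm{ch}_t\le\Lambda^2$, we have $\eta\kappa_t=o(1)$, so this sum is comparable to $\log G_t$. Hence $\mathrm{ch}_{T_a}\asymp\Lambda/q$ in a tied model, and $\eta T_a\asymp\log\Lambda$ whenever $k\ge1$. In every case, for $t\le T_a$,
$$\eta t=\tilde O(1),\qquad \mathrm{ch}_t=\tilde O(1),\qquad \eta\kappa_t=o(1),\qquad G_t\le2\varepsilon^3\sqrt d.$$

**Lemma C.1.** *For $t\le T_a$, every neuron satisfies:*

*(i) $|a_t-\theta\,\mathrm{ch}_t|+\|w_t-w_0-\theta\,\mathrm{sh}_t\mathbf e\|\le\varepsilon^{4/3}\theta$.*

*(ii) $\frac12G_tU_0\le U_t\le2G_tU_0$.*

*(iii) $|U'_t|\le\theta d^{-1/2}(3\Lambda+\varepsilon^4G_t)$.*

*Proof.* The claims hold at $t=0$. Assume them through some $t<T_a$, and put $u_t=\theta d^{-1/2}G_t\le2\varepsilon^3\theta$. Every neuron has $\|w_{1:2}\|=\tilde O(u_t)$.

Write $w_\perp$ for the last $d-k-2$ coordinates of $w$. Given $\omega$, the variable $N$ is $w_\perp^\top\xi$ plus the constant $\theta\,\mathrm{sh}_tS+O(\varepsilon^{4/3}\theta)$. For any interval $I$ within distance $\tilde O(u_t)$ of zero, Lemma E.3 gives
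$$\mathbb P(N\in I)=\frac{|I|}\theta\Big(\mathbb E\varphi(S\,\mathrm{sh}_t)+O(\varepsilon^{2/3})\Big)+O(\varepsilon^{4/3}d^{-1/2}).\tag{3}$$
These probabilities are $\tilde O(u_t/\theta)=\tilde O(\varepsilon^3)$. Lemmas A.1 and B.1 therefore give $\|\hat D-\beta\mathbf e\|=\tilde O(\varepsilon^{3/2})$.

Let $\delta_t$ be the left side of (i). Using $|\mathbf e^\top w_0|=\tilde O(\theta d^{-1/2})$, we obtain
$$\delta_{t+1}\le(1+\eta\beta)\delta_t+\tilde O(\eta\theta\varepsilon^{3/2}).$$
Unrolling gives $\delta_{t+1}=\tilde O(\theta\varepsilon^{3/2})$, which proves (i) for large $C$.

Lemma B.1 also gives $\|(\hat D-D^0)_{1:2}\|=\tilde O(u_t)$. Combining this with Lemma A.1, (3) and $a=\tilde O(\varepsilon^5)$,
$$U_{t+1}=\big(1+\eta\kappa_t+\tilde O(\eta\varepsilon^{2/3})\big)U_t+\tilde O(\eta)\big(\varepsilon^{4/3}\theta d^{-1/2}+\varepsilon^5u_t\big).$$
By Lemma E.1(a), $U_t\ge\varepsilon u_t/(2\Lambda)$. The relative error per step is thus $\tilde O(\eta\varepsilon^{1/3})$, and these errors sum to $o(1)$. This proves (ii).

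The same recurrence holds for $U'$ with $-\kappa_t$ in place of $\kappa_t$. Its multiplier has modulus at most $1+\tilde O(\eta\varepsilon^{2/3})$. Summing the additive errors proves (iii). $\square$

*Proof of Theorem 3.2(c).* For $k=0$ and $t\le T_a$, we have $G_t\le d^{\varphi(0)/2}\le d^{1/5}$. Lemma C.1 gives $\|w_{1:2}\|=\tilde O(\theta d^{-3/10})$ and $\|w\|=(1+o(1))\theta$. $\square$

### C.2 Phase Ib

In a tied model, set
$$\alpha=\theta\,\mathrm{ch}_{T_a}\asymp\theta\Lambda/q,\qquad \iota=\eta q\alpha,\qquad T_b=\lceil\Lambda^{-1/3}/\eta\rceil,\qquad T_{\rm I}=T_a+T_b.$$
Also set $\bar U_0=\iota T_b/2\asymp\theta\Lambda^{2/3}$ and $\bar v_0=\alpha(1+\eta\beta T_b)$.

**Proposition C.2.** *At iteration $T_{\rm I}$, every neuron has $a=(1+o(1))\alpha$ and*
$$\|r\|\le2\theta,\qquad |U-\bar U_0|\lesssim\theta\Lambda^{1/3},\qquad |v-\bar v_0|\lesssim\alpha\Lambda^{-2/3}.$$

*Proof.* Since $\|\hat D\|\lesssim1$, we have $|a-\alpha|+\|w-\alpha\mathbf e\|\lesssim\alpha\Lambda^{-1/3}$ throughout the phase. By (1), the event that $S\ne0$ and $|N|\le\max(|U|,|U'|)$ has probability $O(e^{-c\Lambda^{2/3}})$.

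Let $\mathbb P_0,\mathbb E_0$ denote conditioning on $S=0$. Write $n=r_{3:d}$, so that $N=n^\top\zeta$ on this event. Put
$$\iota_t=\eta qa_t=(1+O(\Lambda^{-1/3}))\iota,\qquad \pi=\mathbb P_0(-U<N\le U).$$
While $|U'|<U$, Lemmas A.1 and B.1 give
$$U^+\approx U+\tfrac12\iota_t\pi,\quad U'^+\approx U'-\tfrac12\iota_t\operatorname{sgn}(U')\pi',\quad n^+\approx n+\tfrac14\iota_t\mathbb E_0[H\zeta],\quad v^+\approx v+\eta\beta a.\tag{4}$$
Here $0\le\pi'\le\pi$, and each $\approx$ hides an error of $\tilde O(\varepsilon^5\iota)$. Over the phase these errors total $\tilde O(\varepsilon^5\theta)$.

At $T_a$ we have $\varepsilon^4\theta/(2\Lambda)\le U=o(\theta)$ and $|U'|\lesssim\varepsilon^7\theta$. The main terms of (4) never decrease $U-|U'|$, so (4) applies throughout. The bound on $v$ follows.

Since $HN\le0$, the main increment of $r$ has nonpositive inner product with $r$. Its norm is $O(\iota)$, and $\iota^2T_b=o(\theta^2)$. Hence $\|r\|\le2\theta$ throughout. It remains to track $U$, which we do in three steps.

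*Step 1: reaching the noise level.* Choose a small constant $\delta_0$ and then a much smaller constant $c_1$. Suppose $U\le c_1\theta$ and $\|n-n_0\|\le\delta_0\theta$, where $n_0$ is the value at initialization. For every tied $\omega$ and every interval $I\subseteq[-U,U]$, Lemma E.3 gives
$$\mathbb P(N\in I\mid\omega)=\varphi(0)|I|/\theta+O(\delta_0^{1/2}U/\theta).$$
Thus $\pi\asymp U/\theta$ and $|\mathbb E[H\mid\omega]|\le\pi/2$. The errors in (4) are $o(\iota\pi)$, so
$$U^+-U\asymp\iota U/\theta,\qquad \|n^+-n\|\lesssim\iota\sqrt\pi\lesssim\sqrt\theta\,\big(\sqrt{U^+}-\sqrt U\big).$$
Telescoping gives $\|n-n_0\|\lesssim\sqrt{c_1}\,\theta$, which maintains the supposition on $n$. So $U$ reaches $c_1\theta$ within $O(\theta\log\Lambda/\iota)=o(T_b)$ steps.

*Step 2: $\pi\gtrsim1$ from then on.* Up to the errors in (4), each coordinate of $n$ moves by at most half the increment of $U$. During Step 1, each shortcut coordinate moves by at most a quarter of it. After Step 1, therefore,
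$$|n_i|\le U/2+o(\theta)\ \text{ on noise coordinates},\qquad |n_i|\le U/2-c_1\theta/4+o(\theta)\ \text{ on shortcut coordinates}.$$

In the voting model, sort the shortcut coordinates of $n$ and assign them alternating signs. This gives a tied $\omega$, of constant $\mathbb P_0$-probability, whose contribution to $N$ is at most the range of those coordinates. In the erasure model the contribution is zero.

Given this $\omega$, the noise is symmetric, so attaching a random sign to that contribution leaves the law of $|N|$ unchanged. The result is a Rademacher sum whose coefficients are at most $U-c_1\theta/3$ in modulus and have Euclidean norm $O(\theta)$. Lemma E.4 with $h=c_1\theta/4$ gives $\pi\gtrsim1$.

*Step 3: linear growth.* Now $U$ gains at least $c\iota$ per step, and Chebyshev's inequality gives $1-\pi\lesssim\theta^2/U^2$. Including Step 1, we get $\sum\iota(1-\pi)\lesssim\theta\log\Lambda$. Summing (4) yields $U=\frac12\iota T_b+O(\theta\Lambda^{1/3})$. $\square$

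*Proof of Theorem 3.3.* Take $T=T_{\rm I}$ and a group with $S=0$. By (1), outside probability $O(pe^{-c\Lambda^{6/5}})$, all neurons have $|r_j^\top Q_jx|\le\theta\Lambda^{3/5}$. Exactly one $Q$ maps $z$ to $\mu_1$, and it has $\chi(Q)=y$. Its neurons contribute $(\frac14+o(1))\alpha\bar U_0$ to $yf$. The others contribute $O(\alpha\theta\Lambda^{3/5})=o(\alpha\bar U_0)$. $\square$

## D Phase II Induction

The data model is now fixed.

### D.1 Tied Models

Start the planar flow at $(\bar U_0,\bar v_0)$, and identify iteration $t$ with time $\tau=\eta(t-T_{\rm I})$. Times are rounded to this grid. Define
$$\mathcal E=\max_j\|w_j-\bar w\|/\bar a,\qquad \mathrm{gap}=\min_{x:\,y=1}|\bar w^\top x|/\bar a,\qquad \varrho=\frac1{30k}.$$
Proposition C.2 gives $\mathcal E\lesssim\Lambda^{-2/3}$ at $\tau=0$. By Lemma B.2, $\phi$ increases from order $\Lambda^{-1/3}$ and passes each wall at speed $\gtrsim1$. Hence
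$$\mathrm{gap}\gtrsim\min\big(\Lambda^{-1/3},\ \text{distance from }\tau\text{ to the nearest wall time}\big).\tag{5}$$

Lemma B.2(i) shows that $\bar a$ never falls by more than a constant factor. So, while $\mathcal E\le\frac12$, Lemmas E.2 and E.1(b) give
$$a=(1+O(\Lambda^{-2}))\|w\|,\qquad \big(\mathbb E(g-\bar g)^2\big)^{1/2}\lesssim\bar a^2(\mathcal E+\Lambda^{-1}).\tag{6}$$

**Lemma D.1 (between walls).** *Let $\delta\ge\Lambda^{-2/3}$. Suppose $\mathrm{gap}\gtrsim\delta\Lambda^\varrho$ on a subinterval of $[0,\tau_{\rm end}]$, and $\mathcal E\lesssim\delta$ at its start. Then $\mathcal E\lesssim\delta$ throughout it.*

*Proof.* Assume inductively that $\mathcal E\le\delta\Lambda^{\varrho/2}$. For one neuron, let $\Delta=w-\bar w$ and $\tilde D=\mathbb E[\bar g\,y\,\sigma'(w^\top x)x]$. The flow is smooth between walls, so
$$\|\Delta^+\|^2\le\|\Delta\|^2+2\eta\Delta^\top\big[(a-\bar a)\bar D+a(\hat D-\tilde D)+a(\tilde D-\bar D)\big]+O(\eta^2\bar a^2).$$
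By (6),
$$|a-\bar a|\le\|\Delta\|+O(\bar a\Lambda^{-2}),\qquad \|\hat D-\tilde D\|\lesssim\theta+\bar a^2(\mathcal E+\Lambda^{-1}).$$
The third term involves
$$\Delta^\top(\tilde D-\bar D)=\mathbb E\big[\bar g\,y\,(\sigma'(w^\top x)-\sigma'(\bar w^\top x))\,\Delta^\top x\big].$$
Examples with $y=-1$ contribute nonpositively, because $\sigma'$ is monotone. For $y=1$, the gates differ only if $|\Delta^\top x|\ge\bar a\cdot\mathrm{gap}\gtrsim\Lambda^{\varrho/2}\|\Delta\|$. By (1), these examples contribute $O(\|\Delta\|\Lambda^{-2})$.

Finally, $(\bar a^+)^2=\bar a^2(1+2\eta\Gamma+O(\eta^2))$, and $\|\bar D\|\le|\Gamma|+\Omega\le\Gamma+\Omega+O(\bar a^2)$. Dividing by $(\bar a^+)^2$ cancels $\Gamma$. Applying the AM–GM inequality to the terms linear in $\mathcal E$ leaves
$$(\mathcal E^+)^2\le\big(1+O(\eta)(\Omega+\bar a^2+\Lambda^{-1})\big)\mathcal E^2+O(\eta)(\Lambda^{-3}+\bar a^2\Lambda^{-2}).$$
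The total time is $O(\Lambda)$, and both $\int\Omega$ and $\int\bar a^2$ are $O(1)$. Thus $\mathcal E^2\lesssim\delta^2+\Lambda^{-2}$, which closes the induction. $\square$

**Lemma D.2 (crossing a wall).** *Let $\tau_*$ be a wall time, $\ell\in[\Lambda^{-2/3},\Lambda^{-3/5}]$, and $\ell'=\ell\Lambda^{2\varrho}$. Suppose (6) holds through time $\tau_*-\ell$, and $\mathcal E\lesssim\ell$ at that time. Then $\mathcal E\lesssim\ell'$ until time $\tau_*+\ell'$, and $\mathcal E\lesssim\ell\Lambda^\varrho$ at time $\tau_*+\ell'$.*

*Proof.* Let the wall be $\bar U=s\bar v$, and let $a_*,w_*,g_*$ be the reference values at $\tau_*$. Speeds are bounded and $a_*\asymp1$. So throughout the window, each neuron is within $O(\ell')$ of $(a_*,w_*)$, and
$$a\hat D=a_*\mathbb E[g_*\,y\,\sigma'(w^\top x)x]+O(\ell').$$

If $w_*^\top x\ne0$, then $|w_*^\top x|\gtrsim1$. By Chebyshev's inequality, replacing the gates of these examples by those of $w_*$ costs $O(\ell')$. The remaining examples are of two kinds.

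- Those with $y=-1$ and $S=0$ are orthogonal to the plane and have $w^\top x=r^\top x$. Their contribution $Z$ is orthogonal to the plane and satisfies $r^\top Z\le0$.
- Those with $(z,S)=(\mu_1,-s)$ or $(-\mu_1,s)$ satisfy, respectively, $x=\nu+x^\perp$ or $-x=\nu+x^\perp$. Here $\nu=\mu_1-s\mathbf e$, and $x^\perp$ is orthogonal to the plane.

Put $h=\nu^\top w=U-sv$ and $X=r^\top x^\perp$. Let $\mathcal B$ be the event that an example of the second kind has its gate switched from the reference value before the wall. Then $\{X>-h\}\subseteq\mathcal B\subseteq\{X\ge-h\}$, and
$$a\hat D=V+J\,\mathbb E_*[\mathbf 1_{\mathcal B}(\nu+x^\perp)]+Z+O(\ell').\tag{7}$$
Here $\mathbb E_*$ is the $g_*$-weighted law of these examples, and $0<J\lesssim1$. The reference velocities just before and after the wall are $V$ and $V+J\nu$. Lemma B.2(ii) gives $\nu^\top V\gtrsim1$, so
$$h^+-h\ge\eta\big(c+J\|\nu\|^2\,\mathbb P_*(\mathcal B)\big).\tag{8}$$
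Hence at some time $\tau_1\in[\tau_*,\tau_*+O(\ell)]$, we have $h\ge\ell$, while still $\|w-\bar w\|\lesssim\ell$.

By (P3), $\mathbb E_*X=0$ and $\mathbb E_*X^2\le\frac12\|\nu\|^2\|r\|^2$. For $h>0$, let $Y=\mathbb E_*[X\mathbf 1_{\mathcal B}]=-\mathbb E_*[X\mathbf 1_{\mathcal B^c}]$. The definition of $\mathcal B$ and the Cauchy–Schwarz inequality for covariances give
$$Y\ge h\,\mathbb P_*(\mathcal B^c),\qquad Y^2\le\mathbb E_*X^2\cdot\mathbb P_*(\mathcal B)\,\mathbb P_*(\mathcal B^c).$$
Therefore $2Y\le\|\nu\|^2\|r\|^2\,\mathbb P_*(\mathcal B)/h$. Using (7), (8), $\|r\|\lesssim\ell'$ and $\eta\le\ell'^2$,
$$\|r^+\|^2\le\|r\|^2+2\eta JY+O(\eta\ell'^2)\le\frac{h^+}h\|r\|^2+O(\eta\ell'^2).$$
After $\tau_1$, it follows that $\|r\|^2/h\lesssim\ell+\ell'^3/\ell\lesssim\ell$. Since $h\lesssim\ell'$, we get $\|r\|\lesssim\sqrt{\ell\ell'}=\ell\Lambda^\varrho$.

Chebyshev's inequality now gives $\mathbb P_*(\mathcal B^c)\lesssim\ell/h$, and (8) gives $h\ge\ell+c(\tau-\tau_1)$. By (7), the error within the plane is at most a constant times
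$$\ell+\ell'^2+\sum\eta\,\mathbb P_*(\mathcal B^c)\lesssim\ell\log\Lambda.\qquad\square$$

*Proof of Theorem 3.2(a).* Start with $\delta=\Lambda^{-2/3}$ and set $\ell=\delta\Lambda^\varrho$. By (5) and Lemma D.1, $\mathcal E\lesssim\delta$ until time $\ell$ before the next wall. Lemma D.2 then gives $\mathcal E\lesssim\delta':=\delta\Lambda^{2\varrho}$ at time $\delta'\Lambda^\varrho$ after the wall. There Lemma D.1 applies again, with $\delta'$ in place of $\delta$.

There are at most $k$ walls. Since $\Omega\lesssim1$, the wall times and $\tau_{\rm end}$ are separated by constants. At $T=T_{\rm I}+\lfloor\tau_{\rm end}/\eta\rfloor\lesssim\log(1/\theta)/\eta$, we therefore have
$$\mathcal E\lesssim\Lambda^{-2/3+2k\varrho}=\Lambda^{-3/5}.$$
On each group, (1) gives $|(w_j-\bar w)^\top Q_jx|\le\Lambda^{-1/20}$ for all $j$, outside probability $O(pe^{-c\Lambda^{11/10}})\le d^{-C}$. On this event $f=\bar f+o(1)$, and Lemma B.2(iii) finishes the proof. $\square$

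### D.2 An Odd Number of Shortcuts

*Proof of Theorem 3.2(b).* Let $\Psi(b)=\mathbb E[S\psi(-bS)]$. This function decreases strictly from $\Psi(0)>0$ to a negative limit, so it has a unique zero $b_*>0$.

We treat the neurons with positive output weight, without normalizing them. The others are symmetric under $\mathrm{diag}(1,-1,\dots,-1)$. In this proof, put $r=w-v\mathbf e$. At $T_a$, Lemma C.1 gives $\|r\|\le2\theta$ and $a,v=\alpha+O(\theta)$, where $\alpha=\theta\,\mathrm{ch}_{T_a}\asymp\theta\Lambda$. We show by induction that, until iteration $\Lambda^2/\eta$, the neurons of both signs satisfy
$$|a-v|+\|r\|\le\Lambda^{-2/3}v,\qquad 0<v\le4\sqrt{b_*}.\tag{9}$$

Since $k$ is odd, $|\mathbf e^\top x|\ge k^{-1/2}$. Under (9), outside probability $O(pe^{-c\Lambda^{4/3}})$ on each group, the active neurons are exactly those whose output weight has the sign of $\mathbf e^\top x$. Thus (9) implies the theorem.

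With sums over the positive neurons, define
$$B=\frac1p\sum_ja_jw_j=b\mathbf e+B_\perp,\qquad R^2=\frac1p\sum_j\|r_j\|^2,$$
where $B_\perp\perp\mathbf e$. The gate pattern above gives $\hat D=-\nabla F(B)+O(\theta)$ for each positive neuron, where
$$F(B)=\mathbb E\big[-2\log\psi(yB^\top x)\,\mathbf 1\{\mathbf e^\top x>0\}\big].$$
The function $F$ is convex with Lipschitz gradient, and symmetry gives $-\nabla F(b\mathbf e)=\Psi(b)\mathbf e$. Hence $Y=\nabla F(B)-\nabla F(b\mathbf e)$ satisfies $B_\perp^\top Y\ge0$ and $\|Y\|\lesssim\|B_\perp\|\lesssim R$.

We have $r_j^+=r_j-\eta a_jY_\perp+O(\eta\theta)$, and
$$\frac1p\sum_j\|r_j-\eta a_jY_\perp\|^2=R^2-2\eta B_\perp^\top Y+O(\eta^2R^2).$$
So $R^+\le(1+O(\eta^2))R+O(\eta\theta)$, which gives $R\lesssim\theta\Lambda^2$. Consequently $\hat D=\Psi(b)\mathbf e+O(\theta\Lambda^2)$, and
$$(a+v)^+=(a+v)\big(1+\eta\Psi(b)+O(\eta\theta\Lambda^2)\big).$$

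Every positive neuron therefore has $a,v=(1+o(1))A_t$, where $A_t=\alpha\prod_{T_a\le i<t}(1+\eta\Psi(b_i))$. In particular $b=(\frac12+o(1))A_t^2$. So $A_t$ increases when $A_t^2\le b_*$ and decreases when $A_t^2\ge4b_*$. This gives $A_t\le3\sqrt{b_*}$, and $A_i\le3A_t$ for $i\le t$.

It follows that $\|r\|\le2\theta+O(\theta\Lambda^4A_t)\lesssim A_t/\Lambda$. Lemma E.2 gives $a=(1+O(\Lambda^{-1}))\|w\|$. These bounds improve on (9) by more than one step can change them, which closes the induction. $\square$

## E Technical Lemmas

### E.1 High-Probability Events

**Lemma E.1.** *With probability $1-O(1/\Lambda)$, the following hold for all neurons.*

*(a) $\|w_0\|_\infty\le\Lambda\theta d^{-1/2}$ and $U_0\ge\varepsilon\Lambda^{-1}\theta d^{-1/2}$.*

*(b) Each $Q\in\mathcal Q$ equals $Q_j$ for a fraction $\frac14\pm\Lambda^{-1}$ of the neurons.*

*(c) For an absolute constant $c_\star\in(0,1)$ and all $|t|\le d$,*
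$$\Big(\sum_{i>k+2}\sin^2(tw_{0,i}/\theta)\Big)^{1/2}\ge2c_\star\min(|t|,\sqrt d).$$

*(d) $\|\hat D-D\|_\infty\le\theta d^{-1/2}$ at all iterations up to $\Lambda^2/\eta$.*

*Proof.* Before normalization, write $w_0=\theta Z/\|Z\|$ with $Z$ standard Gaussian. Then $d/2\le\|Z\|^2\le2d$ outside probability $e^{-cd}$. Gaussian tails give the first part of (a). The second part fails with probability $O(\varepsilon/\Lambda)$ per neuron, and $p\le1/\varepsilon$.

Parts (b) and (d) follow from Hoeffding's inequality and a union bound. In (d), each coordinate fails with probability at most $2e^{-\Lambda^6/8}$.

For (c), it suffices to show $\sum_{i>k+2}\sin^2(sZ_i)\gtrsim d\min(s^2,1)$ for $|s|\le2\sqrt d$. For $|s|\le1$, use that a constant fraction of the $|Z_i|$ lie in $[\frac12,1]$, outside probability $e^{-cd}$. For $|s|\ge1$, each term has mean $(1-e^{-2s^2})/2\ge0.4$. Apply Hoeffding's inequality on a grid of mesh $1/d$, and use that the sum is $2d$-Lipschitz in $s$. $\square$

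### E.2 Simultaneous Training

The next lemma is a form of the balancedness estimates in [1, 2].

**Lemma E.2.** *For $t\le\Lambda^2/\eta$, we have $|a_t|\le\|w_t\|$. If also $\|w_i\|\lesssim\|w_{i'}\|$ for all iterations $i\le i'\le t$, then $a_t=(1+O(\eta^2t))\|w_t\|$.*

*Proof.* The quantity $\delta=\|w\|^2-a^2$ starts at zero and obeys
$$\delta^+=\delta+\eta^2\big(a^2\|\hat D\|^2-(w^\top\hat D)^2\big).$$
Thus $(1-\eta^2\|\hat D\|^2)\delta\le\delta^+\le\delta+O(\eta^2a^2)$. This gives both claims for $|a_t|$. Under the second hypothesis, each step changes $a$ by $O(\eta\|w\|)=o(|a|)$, so its sign is preserved. $\square$

### E.3 From Booleans to Gaussians

Random coefficients are known to improve on the Berry–Esseen rate [13], and [1, 2] prove bounds at scale $d^{-1/2}$ that tolerate perturbations of the coefficients. We need a bound with both features.

**Lemma E.3.** *Let $d^{-1/4}\le\delta\le c_\star$ and $\|w_\perp-w_{0,\perp}\|\le\delta\theta$. For every bounded interval $I$ and a standard Gaussian $Z$,*
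$$\big|\mathbb P(w_\perp^\top\xi\in I)-\mathbb P(\theta Z\in I)\big|\lesssim\delta^{1/2}|I|/\theta+\delta d^{-1/2}.$$

*Proof.* Scale so that $\theta=1$. Let $\Phi(t)=\prod_{i>k+2}\cos(tw_i)$ and $R=c_\star\sqrt d/\delta\le d$. For $|t|\le R$, Lemma E.1(c) and the triangle inequality give $\sum_i\sin^2(tw_i)\ge c_\star^2\min(t^2,d)$. Hence
$$|\Phi(t)-e^{-t^2/2}|\le2e^{-c_\star^2\min(t^2,d)/2}.$$
Replacing $w_\perp$ by $w_{0,\perp}$ changes $\Phi(t)$ by at most $|t|\delta$. With $|\cos u-e^{-u^2/2}|\le u^4$ and Lemma E.1(a), this gives a second bound,
$$|\Phi(t)-e^{-t^2/2}|\lesssim\delta(|t|+t^4).$$
The geometric mean of the two bounds yields $\int_{-R}^R|\Phi(t)-e^{-t^2/2}|\,dt\lesssim\delta^{1/2}$.

We now use Selberg's theorem [14]. It provides continuous integrable functions $F_-\le\mathbf 1_I\le F_+$ whose Fourier transforms vanish outside $[-R,R]$ and which satisfy $\int|F_\pm-\mathbf 1_I|\lesssim1/R$. By Fourier inversion,
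$$\big|\mathbb EF_\pm(w_\perp^\top\xi)-\mathbb EF_\pm(Z)\big|\lesssim(|I|+1/R)\,\delta^{1/2}.$$
Finally, $|\mathbb EF_\pm(Z)-\mathbb P(Z\in I)|\lesssim1/R$, since $\varphi$ is bounded. $\square$

The last lemma is an application of the classical reflection principle.

**Lemma E.4.** *Let $X=\sum_ib_i\xi_i$ be a Rademacher sum with $\|b\|\le R$, and let $0<h\le R$. Then $\mathbb P(|X|\le\|b\|_\infty+h)\ge h/(8R)$.*

*Proof.* By Chebyshev's inequality and symmetry, $\mathbb P(0\le X\le2R)\ge3/8$. So some $t\ge0$ has $\mathbb P(t\le X\le t+h)\ge h/(8R)$. On this event, some partial sum $X_i$ lies within $\|b\|_\infty/2$ of $t/2$. Flip all signs after the first such $i$. This map is injective and preserves probability. It sends $X$ to $2X_i-X$, whose modulus is at most $\|b\|_\infty+h$. $\square$

## F Limitations

We assume polylogarithmic width, a fixed number of shortcuts, and no bias terms. The voting model gives the shortcuts equal strength, and we make no claim for unequal strengths. The erasure model needs no such equality.

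Theorem 3.2(a) is a guarantee at a specified iteration. The speedup compares iteration counts at equal hyperparameters, and it does not improve the $d\cdot\mathrm{polylog}(d)$ form of the sample complexity in [2].

For $k=1$ and constant $\lambda$, the idealized model in [1, Section 5] predicts escape from the shortcut after $O(\log(d)/\eta)$ steps. Theorem 3.2(b) rules this out under Assumption 3.1 for $\lambda\le\frac13$. The simulations in [1] that show escape use hyperparameters outside that assumption, and our results do not explain them.
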